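# Polynomial-Time Offline Learning of Partially Observable Markov Decision Processes without Propensity Scores

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider learning a partially observable Markov decision process (POMDP) from episodes logged by an unknown policy that may depend on the whole history. Moment methods need the logging probabilities, and maximum likelihood needs nonconvex optimization. We give an algorithm that needs neither. For tabular undercomplete POMDPs whose latent states and actions are covered by the logs, it runs in polynomial time and returns a simulator that is accurate under every policy. The transitions may have any rank. Under belief coverage, the same holds for overcomplete POMDPs that are revealing over a fixed window. Under latent-state coverage alone, undercompleteness cannot be relaxed to two-step revealing. We construct a four-state problem that importance sampling solves when propensities are logged. Without them, polynomially many episodes still suffice, but polynomial time does not, assuming that learning parity with noise is hard.

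## 1. Introduction

Offline reinforcement learning (RL) aims to improve decisions using records that already exist. In medicine and many other fields, the records contain only noisy measurements of the state, so the natural model is a POMDP. The people who made the recorded decisions faced the same uncertainty and acted on entire histories. They rarely recorded the probability with which they chose each action, known as its *propensity score*.

Guo et al. (2022) showed that undercomplete POMDPs can be learned offline from polynomially many episodes, with the previous observation as an instrumental variable. Their algorithm divides by the propensities and optimizes over a nonconvex set of models. They suggest estimating the propensities, but a policy that reads the whole history has exponentially many parameters.

The standard alternatives each remove only one of these obstacles. Maximum likelihood ignores propensities, but it is nonconvex. Spectral methods are fast, but their moments are biased when actions depend on past observations in an unknown way. This leaves the following question.

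*Can a POMDP be learned in polynomial time from the logs alone?*

We prove two results.

1. **Undercomplete POMDPs can be** (Theorem 4.4). The behavior policy must cover the latent states and actions and is otherwise arbitrary. The theorem also handles overcomplete models under belief coverage.
2. **Two-step revealing POMDPs cannot be under the same coverage**, given a standard cryptographic assumption (Theorem 4.6). There, propensities are unnecessary for polynomial sample complexity and necessary for polynomial time.

To our knowledge, the first result is the first polynomial-time guarantee for these models under an unknown, unrestricted history-dependent behavior policy.

The difficulty is error amplification. Regressing the next observation on the exact belief is valid under any behavior policy. With an estimated belief, however, the estimation error acts as an unmeasured confounder, because the logged action may be correlated with it. The error can then be multiplied at every step.

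We therefore use the current model only to generate features. From predictors with error $\delta$, we build polynomially many features that represent the true filter with error of order $\delta^{10}$. A linear program on these features gives the next predictor with error of order $\delta^2$. For inverse-polynomial $\delta$, the gain exceeds the amplification.

Our result is narrower than that of Guo et al. in two respects. The model is tabular, and all latent states must be covered, rather than only those visited by an optimal policy. The degree of our polynomial is also far too large for practical use.

§2 defines the model, §3 gives the algorithm, §4 states the results, and §5 proves the upper bound. The appendices contain all remaining proofs.

### 1.1. Related Work

**POMDPs.** We use observable operators (Jaeger, 2000) and their stability in revealing POMDPs (Jin et al., 2020; Liu et al., 2022). The algorithms in the last two works use nonconvex oracles. Classical spectral guarantees assume full-rank transitions (Hsu et al., 2012). Golowich et al. (2022) learn undercomplete POMDPs online without oracles, in quasi-polynomial time when the conditioning is constant.

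**Causal Inference.** Bowling et al. (2006) identified the bias that observation-dependent policies cause in predictive state estimates. Their correction for unknown policies uses counts of individual histories. Hefny et al. (2015) use instrumental regression with supplied history features.

Our operator estimates use the g-formula (Robins, 1986), and our expansion is in the spirit of higher-order bias correction (Robins et al., 2008). Robins & Ritov (1997) showed that propensities can be statistically necessary in infinite-dimensional models. Theorem 4.6 is a computational counterpart in a parametric model.

**Offline RL.** Besides Guo et al. (2022), the closest work is Zhang & Jiang (2025). They obtain polynomial sample complexity by maximum likelihood for single-step revealing POMDPs under belief coverage. Jajoo (2026) proves an exponential sample lower bound when revealing is measured under the logger's own future actions. Our revealing condition uses uniform actions, and our hard instances are statistically easy.

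**Computational Learning.** Mahajan et al. (2023) and Liu & Moitra (2025) represent predictions in a span of sampled predictions, as we do, but need conditional sampling queries. Encoding parity in a small hidden chain goes back to Kearns et al. (1994) and Mossel & Roch (2006). Revealing actions appear in the lower bounds of Chen et al. (2023). In our construction, parity stays hard even though the exact state can be revealed at every step.

### 1.2. Notation

We write $\|\cdot\|_{1\to1}$ for the induced $\ell^1$ norm, $\|\cdot\|_\infty$ for the largest absolute entry, and $e_i$ for a standard basis vector. Let $\mathrm{nrm}(u)=u_+/\|u_+\|_1$, taken to be uniform if the positive part $u_+$ is zero. For any probability vector $p$ and any $c>0$,

$$\|\mathrm{nrm}(u)-p\|_1\le 2\|u/c-p\|_1. \tag{1.1}$$

Indeed, clipping $u/c$ does not increase its distance to $p$, and normalizing then moves it by at most that distance.

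Given the size parameter $n\ge2$ of §4.2, $x\lesssim y$ means $x\le n^Cy$ for an absolute constant $C$. The constant never depends on the time step.

## 2. Preliminary

A POMDP has horizon $H$ and finite sets of states, observations and actions. There are $O$ observations and $A$ actions. The state set may depend on the step, so unreachable states can be deleted.

The initial state has law $\mu_1$. At step $h$, the agent sees $o_h\sim\mathcal E_h(\cdot\mid s_h)$ and earns a known reward $r_h(o_h)\in[0,1]$. If $h<H$, it chooses $a_h$, and $s_{h+1}\sim\mathcal T_h(\cdot\mid s_h,a_h)$.

Write $\tau_h=(o_1,a_1,\dots,o_h,a_h)$, and write $\tau_{i:j}$ for the pairs from step $i$ to step $j$. A policy $\pi$ chooses $a_h$ from $(\tau_{h-1},o_h)$. Its expected total reward is $\mathcal J(\pi)$.

Let $b_h(\tau_{h-1})$ and $p_h(\tau_{h-1})$ be the conditional laws of $s_h$ and $o_h$ given $\tau_{h-1}$. Neither depends on the policy. The probability of $\tau_h$ is $\pi(\tau_h)P(\tau_h)$, where $\pi(\tau_h)$ is the product of the action probabilities and

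$$P(\tau_h)=\prod_{j\le h}p_j(o_j\mid\tau_{j-1}).$$

The dataset consists of independent episodes of an unknown behavior policy $\bar\pi$. **It contains only observations and actions.** We write $\mathbb E$ and $\mathbb P$ for expectation and probability under $\bar\pi$.

### 2.1. Revealing POMDP

Fix a window length $m\le H$. For $h\le H-m+1$, let $M_h$ be the matrix whose column $s$ is the law of the window

$$(o_h,a_h,\dots,a_{h+m-2},o_{h+m-1})$$

given $s_h=s$, under uniform actions. It has $d=O^mA^{m-1}$ rows.

**Assumption 2.1 (Revealing).** Each $M_h$ has a left inverse $U_h$ with $\|U_h\|_{1\to1}\le\gamma$.

The case $m=1$ is undercompleteness. Define

$$q_h=M_hb_h,\qquad G_h(o,a)=\mathcal T_h(a)\,\mathrm{diag}(\mathcal E_h(o\mid\cdot)),$$

where $\mathcal T_h(a)$ is the transition matrix. The observable operators are $B_0=q_1$ and

$$B_h(o,a)=M_{h+1}G_h(o,a)U_h,\qquad 1\le h\le H-m.$$

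Bayes' rule gives

$$B_h(o,a)q_h(\tau)=y_h(\tau;o,a):=p_h(o\mid\tau)\,q_{h+1}(\tau,o,a). \tag{2.1}$$

Write $B_{j:i}=B_j\cdots B_i$, with each factor evaluated at its own observation and action. An empty product is the identity. Then

$$B_{h:0}(\tau_h)=P(\tau_h)\,q_{h+1}(\tau_h). \tag{2.2}$$

Finally, the entry of $q_h(\tau_{h-1})$ at a given window is

$$A^{1-m}\prod_{j=h}^{h+m-1}p_j(o_j\mid\tau_{j-1}). \tag{2.3}$$

## 3. Algorithm

### 3.1. General Framework

The algorithm alternates between predictors $\widehat p_t$ and operators $\widehat B_h$. The predictors supply targets for fitting the operators, and the operators supply features for the next predictor.

**Features.** An *elementary factor* at position $j\ge1$ is a function

$$(o_j,a_j)\mapsto \mathbf 1\{(o_j,a_j)=(o,a)\}\,e_ue_v^\top,$$

for fixed $o,a$ and $u,v\in\{1,\dots,d\}$. At position $0$, it is a vector $e_u$.

Consider all vectors obtained from $\widehat B_h\cdots\widehat B_0$ by replacing fewer than $20$ of its factors with elementary factors. Let $\Psi_h(\tau_h)$ be their concatenation. Define

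$$\Phi_t(\tau_{t-1})=\begin{cases}e_{\tau_{t-1}},&t\le m,\\ e_{\tau_{t-m:t-1}}\otimes\Psi_{t-m-1}(\tau_{t-m-1}),&t>m.\end{cases} \tag{3.1}$$

The dimension of $\Phi_t$ and the time to evaluate it are polynomial in $H$ and $(OA)^m$.

**Algorithm 1 (General Framework).** The inputs are the dataset, $m$, the size parameter $n$, and an accuracy $\delta$.

1. Split the dataset into $2H$ batches of $N$ episodes.
2. For $t=1,\dots,H$:
   - Form $\Phi_t$, and fit $\widehat p_t$ on a fresh batch by (3.2).
   - If $t\ge m$, fit $\widehat B_{t-m}$ on a fresh batch as in §3.2.
3. Return the simulator $\widetilde p_1,\dots,\widetilde p_H$ of (3.4).

### 3.2. Distribution Estimators

Let $\widehat{\mathbb E}$ denote the mean over the current batch.

**Predictors.** Put $\phi=\Phi_t/\|\Phi_t\|_1$, with $\phi=0$ if $\Phi_t=0$. For a matrix $W$ with $O$ rows, let $\nu_W=\mathbf 1^\top W\phi$. We want $W\phi$ to be proportional to $p_t$, with a factor $\nu_W$ that is rarely small. With $\theta=\delta^2$, let $\widehat W$ minimize

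$$\Big\|\widehat{\mathbb E}\big[(\nu_We_{o_t}-W\phi)\otimes\phi\otimes\phi\big]\Big\|_\infty+\theta^3\,\widehat{\mathbb E}(2\theta-\nu_W)_+ \tag{3.2}$$

subject to $\|W\|_{1\to1}\le1$. Set $\widehat p_t=\mathrm{nrm}(\widehat W\phi)$.

**Operators.** Define $\widehat q_h$ and $\widehat y_h$ by substituting the predictors into (2.3) and into the right side of (2.1). Set $\widehat B_0=\widehat q_1$. For $h\ge1$, use the batch histories $\tau^1,\dots,\tau^N$ to form

$$\widehat K_{h+1}=\Big\{\frac1N\sum_{i=1}^Ng_i\,\widehat q_{h+1}(\tau_h^i):\ |g_i|\le1\Big\}.$$

For each $(o,a)$, let $\widehat B_h(o,a)$ minimize

$$\widehat{\mathbb E}\,\big\|B\,\widehat q_h(\tau_{h-1})-\widehat y_h(\tau_{h-1};o,a)\big\|_1 \tag{3.3}$$

over matrices $B$ whose columns lie in $n^2\widehat K_{h+1}$. Both (3.2) and (3.3) are linear programs of polynomial size.

**Simulator.** For each $t$, let $h=\max(t-m,0)$. Sum the entries of $\widehat B_{h:0}(\tau_h)$ over the windows that begin with $(\tau_{h+1:t-1},o)$, and multiply by $A^{t-1-h}$. Call the result $u_t(o\mid\tau_{t-1})$, and set

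$$\widetilde p_t=\mathrm{nrm}(u_t). \tag{3.4}$$

With the true operators, (2.2) and (2.3) would give $u_t=P(\tau_{t-1})p_t$.

## 4. Theory

### 4.1. Trajectory Norm

For a matrix-valued function $F$ of a segment $\tau_{i:j}$, define

$$\|F\|_\star=\max_{\|x\|_1\le1}\ \sum_{o_i}\max_{a_i}\cdots\sum_{o_j}\max_{a_j}\|F(\tau_{i:j})x\|_1 .$$

On the empty segment, this is $\|\cdot\|_{1\to1}$. The next lemma collects standard facts.

**Lemma 4.1.**

(a) If the segment of $F'$ immediately follows that of $F$, then $\|F'F\|_\star\le\|F'\|_\star\|F\|_\star$.

(b) If $F(\tau_h)$ is vector-valued, then $\sum_{\tau_h}\pi(\tau_h)\|F(\tau_h)\|_1\le\|F\|_\star$ for every policy $\pi$.

(c) We have $\|G_h\|_\star\le1$ and $\|B_{j:i}\|_\star\le\gamma$.

*Proof.* See §A.1. □

### 4.2. Main Theorems

**Assumption 4.2 (Coverage).**

(i) The behavior policy gives each action probability at least $\rho$ after every history.

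(ii) For each $h\le H-m$, state $s$ and action $a$, there is a function $g$ with $|g|\le\kappa$ and

$$\mathbb E\big[g(\tau_h)\,b_{h+1}(\tau_h)\big]=\mathcal T_h(\cdot\mid s,a).$$

Condition (ii) asks only that an instrument exist. The algorithm never computes $g$, which may involve the unknown propensities. Either of two familiar coverage conditions implies it.

**Lemma 4.3.** Under (i), condition (ii) holds in each of the following cases.

(a) *Latent-state coverage.* If Assumption 2.1 holds with $m=1$ and $\mathbb P(s_h=s)\ge\eta$ for all $h,s$, take $\kappa=\gamma/(\rho\eta)$.

(b) *Belief coverage.* If $\mathbb E[b_hb_h^\top]\succeq\eta I$ for all $h\ge2$, take $\kappa=1/\eta$.

*Proof.* See §A.2. Part (a) uses the instrument of Guo et al. (2022). □

Let $n\ge2$ be a known upper bound on $H$, $(OA)^m$, $\gamma$, $\kappa$ and $\rho^{-m}$.

**Theorem 4.4.** Suppose Assumptions 2.1 and 4.2 hold, and let $\epsilon,\beta\in(0,1/2)$. Run Algorithm 1 with $\delta=\epsilon n^{-C}$, for a large absolute constant $C$, and a suitable $N$. It uses $\mathrm{poly}(n,1/\epsilon,\log(1/\beta))$ episodes and time, and its simulator can be evaluated in polynomial time. With probability at least $1-\beta$,

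$$\sup_\pi\ \mathrm{TV}\big(\mathbb P^\pi,\widetilde{\mathbb P}^\pi\big)\le\epsilon .$$

Here $\mathbb P^\pi$ and $\widetilde{\mathbb P}^\pi$ are the true and simulated episode laws, and $\pi$ ranges over all history-dependent policies.

*Proof.* See §5. □

For undercomplete POMDPs, the time is polynomial in $H,O,A,\gamma,1/\rho,1/\eta$ and $1/\epsilon$. Simulated rollouts evaluate any efficiently executable policy to within $2H\epsilon$ in polynomial time. An optimal policy for the simulator has regret at most $2H\epsilon$. We do not claim to find that policy efficiently, since planning is hard even in a known undercomplete model (Golowich et al., 2023).

The lower bound uses the decisional assumption for learning parity with noise (Blum et al., 1993).

**Assumption 4.5 (LPN).** Let $I$ be a uniformly random subset of $\{1,\dots,k\}$. Consider independent samples $(x,\xi\prod_{i\in I}x_i)$, where $x$ is uniform on $\{\pm1\}^k$ and $\xi$ is an independent sign that equals $-1$ with probability $1/10$. No randomized polynomial-time algorithm distinguishes these from uniform samples with non-negligible advantage.

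**Theorem 4.6.** For every $k$ there are two fixed policies $\pi^+,\pi^-$ and a finite family of POMDPs, each with a behavior policy, such that the following hold.

(i) There are four states, three actions and three observations, and $H=k^2+3$. Assumption 2.1 holds with $m=2$ and $\gamma=3$, and Assumption 4.2(i) holds with $\rho=1/(12H)$. Every state has behavior probability at least $1/16$ at every step.

(ii) We have $|\mathcal J(\pi^+)-\mathcal J(\pi^-)|\ge1/404$.

(iii) With propensities, importance sampling finds the better policy with probability $2/3$ from a number of episodes linear in $H$. Without them, maximum likelihood does so from $\mathrm{poly}(H)$ episodes.

(iv) Under Assumption 4.5, no $\mathrm{poly}(H)$-time algorithm without propensities finds the better policy with probability $2/3$ on all instances.

*Proof.* See §A.3. □

## 5. Proof of Theorem 4.4

The analysis uses empirical means of the following functions:

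- the tensor entries and the hinge term in (3.2), for every feasible $W$;
- $|\langle v,q_j\rangle|$, for every $v\in[-1,1]^d$;
- $\|\widehat q_j-q_j\|_1$ and $\|\widehat y_j-y_j\|_1$.

Each family is bounded and is fixed before its batch is drawn. The parameters $W$ and $v$ have dimension $\lesssim1$, and the functions are Lipschitz in them with constant $\lesssim1$. By Hoeffding's inequality on a grid, a batch size $N=\mathrm{poly}(n,1/\delta,\log(1/\beta))$ puts all these means within $\delta^{10}$ of their expectations, with probability at least $1-\beta$. We work on this event.

Call stage $t$ *accurate* if $\mathbb E\|\widehat p_t-p_t\|_1\le\delta$. Put $D_h=B_h-\widehat B_h$. The error $D_h$ need not be small, because the transitions may be singular. It does become small when multiplied by the preceding operator.

**Lemma 5.1 (Operator Error).** If stages $1,\dots,h+m$ are accurate, then $\|\widehat B_h\|_\star\lesssim1$ and $\|D_0\|_\star\lesssim\delta$. If also $h\ge1$, then

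$$\|D_hB_{h-1}\|_\star+\|D_h\widehat B_{h-1}\|_\star\lesssim\delta .$$

*Proof.* See §B.1. □

**Lemma 5.2 (Stability).** If stages $1,\dots,h+m$ are accurate, then $\|\widehat B_{j:i}\|_\star\lesssim1$ for all $i\le j\le h$, and $\|B_{h:0}-\widehat B_{h:0}\|_\star\lesssim\delta$.

*Proof.* See §B.2. □

The next lemma says that the features are much more accurate than the model that generated them.

**Lemma 5.3 (Expansion).** If all stages before $t$ are accurate, there are $W_*$ and $R$, with $\|W_*\|_{1\to1}\le1$ and $1\le R\lesssim1$, such that

$$\mathbb E\Big\|\frac{RW_*\Phi_t}{P(\tau_{t-1})}-p_t\Big\|_1\lesssim\delta^{10},\qquad \mathbb E\,\frac{\|\Phi_t\|_1}{P(\tau_{t-1})}\lesssim1. \tag{5.1}$$

*Proof.* See §B.3. □

**Lemma 5.4 (Regression).** If (5.1) holds, then $\mathbb E\|\widehat p_t-p_t\|_1\lesssim\delta^2$.

*Proof.* See §B.4. □

Suppose all stages before $t$ are accurate. Lemmas 5.3 and 5.4 bound the error at stage $t$ by $n^{C_0}\delta^2$, where $C_0$ is absolute. Taking $C\ge C_0$ makes this at most $\delta$. By induction, every stage is accurate.

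Now fix any policy $\pi$ and let $h=\max(t-m,0)$. By (1.1), Lemma 4.1(b) and Lemma 5.2,

$$\mathbb E^\pi\|\widetilde p_t-p_t\|_1\le2\sum_{\tau_{t-1}}\pi(\tau_{t-1})\|u_t-P(\tau_{t-1})p_t\|_1\le2A^{m-1}\|\widehat B_{h:0}-B_{h:0}\|_\star\lesssim\delta .$$

The second inequality uses $\pi(\tau_{t-1})\le\pi(\tau_h)$ and the fact that distinct prefixes correspond to disjoint sets of windows.

Couple the true and simulated episodes until their first disagreement. Their total variation distance is at most the sum of these errors over $t$, which is at most $\epsilon$ for large $C$.

The algorithm solves polynomially many linear programs of polynomial size. Rounding their solutions to a number of bits logarithmic in $n/\delta$ preserves every estimate, so the bit complexity is also polynomial. □

## A. Missing Proofs in §4

### A.1. Proof of Lemma 4.1

For (a), the sums and maxima over the later segment are at most $\|F'\|_\star\|Fx\|_1$. For (b), replace each average over actions by a maximum, starting with the last action.

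For (c),

$$\sum_o\max_a\|G_h(o,a)x\|_1\le\sum_{o,s}\mathcal E_h(o\mid s)|x_s|=\|x\|_1 .$$

For $i\ge1$, we have $B_{j:i}=M_{j+1}G_j\cdots G_iU_i$. Also $B_{j:0}=M_{j+1}G_j\cdots G_1\mu_1$. Since $\|M_{j+1}\|_{1\to1}=1$ and $\gamma\ge1$, part (a) gives the claim. □

### A.2. Proof of Lemma 4.3

For (a), take

$$g(\tau_h)=\frac{U_h(s,o_h)\,\mathbf 1\{a_h=a\}}{\mathbb P(s_h=s)\,\bar\pi(a\mid\tau_{h-1},o_h)}.$$

Then $|g|\le\gamma/(\rho\eta)$, and

$$\mathbb E[g\,b_{h+1}]=\mathbb E[g\,e_{s_{h+1}}]=\sum_{s'}\frac{\mathbb P(s_h=s')}{\mathbb P(s_h=s)}(U_hM_h)(s,s')\,\mathcal T_h(\cdot\mid s',a)=\mathcal T_h(\cdot\mid s,a).$$

For (b), take $g=b_{h+1}^\top\,\mathbb E[b_{h+1}b_{h+1}^\top]^{-1}\,\mathcal T_h(\cdot\mid s,a)$. Probability vectors have Euclidean norm at most one, so $|g|\le1/\eta$. □

### A.3. Proof of Theorem 4.6

The hidden state accumulates parities with geometrically growing weights. The behavior policy uses the older parities to decide when to reveal the state, in a way that conceals the newest one.

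**The model.** A state consists of a sign and a status, *hidden* or *shown*. The initial state is uniform. A hidden state emits a blank. A shown state emits its sign and is absorbing. The actions are $+1$, $-1$ and *probe*. Probing makes the state shown without changing its sign. The only reward is $\mathbf 1\{o_H=+1\}$.

Let $\ell=k^2+1$, so that $H=\ell+2$. Divide steps $1,\dots,\ell$ into $k$ blocks of length $k$ and a last block of length one. An instance is specified by a sign $\sigma$ and, for each $j\le k$, a *key* $I_j$, which is a subset of block $j$. Put

$$\omega=1.01,\qquad Z_i=\sum_{l=1}^i\omega^l,\qquad c_i=\frac{\omega^i}{Z_{k+1}+Z_i}.$$

An action $a_t\in\{\pm1\}$ changes a hidden sign in two stages.

1. If $t$ begins block $i$, the sign is reset to $+1$ with probability $c_i$.
2. The sign is multiplied by $a_t$ if $t$ belongs to a key, by $\sigma a_t$ if $t=\ell$, and by $1$ otherwise.

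Let $z_j=\prod_{t\in I_j}a_t$. For $t$ in block $i$, let $\chi_t$ be the product of the multipliers in that block through step $t$. The identity $(1-c_i)c_{i-1}=c_i/\omega$ shows by induction that the mean sign after $a_{1:t}$ is

$$\chi_t(c_i+X_i),\qquad X_i=c_i\sum_{l<i}\omega^{l-i}z_l\cdots z_{i-1}. \tag{A.1}$$

Its absolute value is at most $Z_i/(Z_{k+1}+Z_i)\le1/2$. For $i\le20$, it is at most $25\omega^{-k}$.

**The mask.** Let $\mathbb E_z$ treat the $z_j$ as independent uniform signs. The products $z_l\cdots z_{i-1}$ are then also independent and uniform. Hence $\mathbb E_zX_i^4\le3(\mathbb E_zX_i^2)^2$, and Hölder's inequality gives

$$\mathbb E_z|X_i|\ge\big(\mathbb E_zX_i^2/3\big)^{1/2}\ge2c_i\qquad(i>20),$$

because $\sum_{j=1}^{20}\omega^{-2j}\ge12$. Set $f_i=0$ for $i\le20$, and otherwise set

$$f_i=-c_i\,\mathrm{sign}(X_i)/\mathbb E_z|X_i|,$$

with $\mathrm{sign}(0)=0$. Then $|f_i|\le1/2$. For $i>20$, symmetry gives

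$$\mathbb E_zf_i=0,\qquad \mathbb E_z\big[(1+f_i)(c_i+X_i)\big]=0. \tag{A.2}$$

**The behavior policy.** Once the state is shown, the policy acts uniformly. If the state starts hidden, it follows one of two plans, each with probability $1/2$.

- It plays uniform signs and never probes.
- It draws $t\in\{0,\dots,\ell\}$ and $a_{1:t}$ with probability proportional to $2^{-t}(1+f_i)$, where $i$ is the block of $t$. The weight for $t=0$ is one. It plays these signs and then probes.

The plan is independent of the hidden signs. Its conditional action probabilities therefore define an ordinary history-dependent policy $\bar\pi$.

**Proof of (i).** Three times the window coordinate (blank, probe, $\pm1$) recovers the mass of each hidden state. The first observation recovers the mass of each shown state. This gives a left inverse of norm $3$.

Given a hidden start, each prefix of $t$ signs has probability between $2^{-t}/2$ and $2\cdot2^{-t}$. That prefix followed by a probe has probability at least $2^{-t}/(6H)$. So each sign has propensity at least $1/8$, and probing has propensity at least $1/(12H)$.

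Each shown state always has probability at least $1/4$. By the first plan and the bound after (A.1), each hidden state has probability at least $\frac12\cdot\frac12\cdot\frac14$.

**Proof of (ii) and (iii).** From a hidden start, $\pi^\pm$ plays $\ell-1$ uniform signs, then $\pm1$, and then probes. From a shown start, it acts uniformly. Every parity of uniform signs has nonnegative mean, so (A.1) gives

$$\sigma\big(\mathcal J(\pi^+)-\mathcal J(\pi^-)\big)\ge c_{k+1}/2\ge(1-\omega^{-1})/4=1/404 .$$

The bounds in (i) give $\pi^\pm(\tau)\le12H\,\bar\pi(\tau)$. Importance sampling therefore has variance at most $12H$.

Next, maximize $\prod_hp_h(o_h\mid\tau_{h-1})$, multiplied over the episodes, among the $2^{k^2+1}$ models. This uses no propensities. Suppose a candidate's episode law under the true $\bar\pi$ is at total variation distance $\Delta$ from the truth. By Markov's inequality for the square root of the likelihood ratio, it scores at least as well as the truth on $N$ episodes with probability at most $e^{-N\Delta^2/2}$. Its values for $\pi^\pm$ are wrong by at most $24H\Delta$. A union bound completes (iii).

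**Proof of (iv).** Draw the keys and $\sigma$ uniformly. Only episodes that follow the second plan depend on them. Up to independent uniform actions, such an episode is a triple $(t,a_{1:t},s)$, where $s$ is the revealed sign.

This triple can be generated by rejection sampling. Draw $t$, $a_{1:\ell}$ and $s$ uniformly, and accept with probability $2F/9$, where

$$F=(1+f_i)\big(1+s\chi_t(c_i+X_i)\big)\in[1/4,\,9/4],$$

and $F=1$ for $t=0$.

Let $\mathcal H_0$ be the output law when $F$ is replaced by $1$ in blocks $i\le20$. It is within $25\omega^{-k}$ of the true law. For $1\le j\le k$, define $\mathcal H_j$ by also replacing $z_1,\dots,z_j$, inside $f_i$ and $X_i$, with fresh uniform signs in each trial.

By (A.2), in $\mathcal H_j$ the weight of a trial in any block $i\le j+1$ averages to exactly $1$ over these fresh signs. In particular, $\mathcal H_k$ does not depend on $\sigma$.

It remains to show that polynomially many samples from $\mathcal H_{j-1}$ and from $\mathcal H_j$ are indistinguishable. In both laws, trials in blocks $i\le j$ can be given weight $1$. In later blocks, the weight depends on $I_j$ only through $z_j$. Write it as $F=F_0+z_jF_1$. Both of its values lie in $[1/4,9/4]$, so $|F_1|\le\frac45F_0$.

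The reduction draws $\sigma$ and the other keys itself. In each trial, it takes a new challenge sample $(x,y)$ and uses $x$ as the actions of block $j$. In blocks after $j$, it uses the weight

$$F_0+\tfrac54\,yF_1\in[0,\,9/2].$$

If the challenge is a noisy parity with key $I_j$, the conditional mean of $y$ is $\frac45z_j$, and the output has law $\mathcal H_{j-1}$. If the challenge is uniform, the output has law $\mathcal H_j$. Each trial is accepted with probability at least $1/18$, so the reduction is efficient.

Finding the better policy means finding $\sigma$. An algorithm that does so with probability $2/3$ on the true logs succeeds with probability at most $1/2$ under $\mathcal H_k$. Choosing $j$ uniformly then gives an LPN distinguisher with advantage $(1/6-o(1))/k$. This contradicts Assumption 4.5. □

## B. Proofs for Lemmas in §5

### B.1. Operator Error

*Proof of Lemma 5.1.* In the products that define $\widehat q$ and $\widehat y$, replace one predictor at a time, keeping true predictors before it and estimated ones after it. The later factors sum to one. The earlier factors involve at most $m$ actions, whose weights are at most $\rho^{-m}$ times their behavior probabilities. Therefore

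$$\mathbb E\|\widehat q_j-q_j\|_1,\quad \mathbb E\|\widehat y_h-y_h\|_1\ \le(m+1)\rho^{-m}\delta\lesssim\delta\qquad(j\le h+1). \tag{B.1}$$

The empirical means used in the fit are also $\lesssim\delta$. This proves the claims for $h=0$.

Let $h\ge1$. Define the symmetric convex sets

$$K_j=\{\mathbb E[g(\tau_{j-1})\,q_j(\tau_{j-1})]:|g|\le1\},$$

and put $\widehat K_1=[-1,1]\,\widehat q_1$. The support functions of $K_j$ and $\widehat K_j$ are $\mathbb E|\langle v,q_j\rangle|$ and $\widehat{\mathbb E}|\langle v,\widehat q_j\rangle|$. By concentration and (B.1), they differ by $\lesssim\delta$ on $[-1,1]^d$. The two sets are thus within $\ell^1$ Hausdorff distance $\lesssim\delta$.

Assumption 4.2(ii) gives $M_{h+1}\mathcal T_h(\cdot\mid s,a)\in\kappa K_{h+1}$. Each column of $B_h(o,a)$ combines these vectors with coefficients of total absolute value at most $\gamma$. Hence it lies in $n^2K_{h+1}$.

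Some feasible matrix in (3.3) is therefore within $\lesssim\delta$ of $B_h(o,a)$. By (2.1) and (B.1), its objective is $\lesssim\delta$, and so is the objective of the minimizer.

Every feasible matrix has $\|B\|_{1\to1}\le n^2$, which gives $\|\widehat B_h\|_\star\lesssim1$. Using (2.1) and (B.1) again, $\widehat{\mathbb E}\|D_h(o,a)q_h\|_1\lesssim\delta$. Concentration, applied to each rescaled row of $D_h(o,a)$, gives

$$\mathbb E\|D_h(o,a)q_h\|_1\lesssim\delta .$$

It follows that $\|D_h(o,a)x\|_1\lesssim\delta$ for all $x\in K_h$, and hence for all $x\in\widehat K_h$. The columns of $B_{h-1}$ and $\widehat B_{h-1}$ lie in $n^2K_h$ and $n^2\widehat K_h$, respectively. Summing over the observations and actions at the two steps finishes the proof. □

### B.2. Stability

*Proof of Lemma 5.2.* We have the telescoping identity

$$B_{j:i}-\widehat B_{j:i}=\sum_{l=i}^jB_{j:l+1}D_l\widehat B_{l-1:i}. \tag{B.2}$$

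Let $\Gamma\ge1$ be the largest norm of a consecutive product among $\widehat B_0,\dots,\widehat B_h$, including the empty product. The term $l=i$ has norm $\lesssim1$. Every other term contains $D_l\widehat B_{l-1}$, so its norm is $\lesssim\delta\Gamma$ by Lemmas 4.1 and 5.1.

Thus $\Gamma\le n^{C_1}(1+\delta\Gamma)$ for an absolute constant $C_1$. Taking $C\ge C_1$ gives $\Gamma\le2n^{C_1}$.

When $i=0$, the first term of (B.2) is also $\lesssim\delta$, since $D_0$ is small. This proves the second claim. □

### B.3. Expansion

*Proof of Lemma 5.3.* For any $f\ge0$, we have $\mathbb E[f/P]\le\sum_\tau\bar\pi(\tau)f(\tau)$. By Lemma 4.1(b), it suffices to find a matrix $V$ with entries of size $\lesssim1$ such that

$$\|Pp_t-V\Phi_t\|_\star\lesssim\delta^{10},\qquad\|\Phi_t\|_\star\lesssim1. \tag{B.3}$$

We then take $R=\max(1,\|V\|_{1\to1})$ and $W_*=V/R$.

For $t\le m$, the features are indicators of histories. The matrix with columns $P(\tau)p_t(\tau)$ gives an exact representation, and $\|\Phi_t\|_\star\le n$.

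For $t>m$, let $h=t-m-1$. Then

$$Pp_t=L\,B_{h:0},\qquad L=\mathcal E_tG_{t-1}\cdots G_{h+1}U_{h+1}.$$

The matrix $L$ depends only on $\tau_{t-m:t-1}$, and $\|L\|_\star\le\gamma$.

For $J\subseteq\{0,\dots,j\}$, let $\Pi_j^J$ be the product over positions $j,\dots,0$ that has $D_l$ at the positions in $J$ and $\widehat B_l$ elsewhere. Expand every $B_l$ as $\widehat B_l+D_l$. Group the terms with at least $20$ error factors according to their first $20$ error positions. Summing over the later positions restores the true operators, so

$$B_{h:0}=\sum_{|J|<20}\Pi_h^J+\sum_{|J|=20}B_{h:\max J+1}\,\Pi_{\max J}^J. \tag{B.4}$$

*The first sum is represented exactly.* Each $D_l$ is a linear combination of elementary factors with coefficients of size $\lesssim1$. The first sum is therefore a linear function of $\Psi_h$ with coefficients of size $\lesssim1$. Multiplying it by $L$ gives $V\Phi_t$ for a matrix $V$ of the required size.

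*The second sum is small.* Scan $\Pi^J_{\max J}$ from its last position to its first. On reaching an unpaired factor $D_l$ with $l\ge1$, pair it with the factor at position $l-1$. The pair is either $D_l\widehat B_{l-1}$ or

$$D_lD_{l-1}=D_lB_{l-1}-D_l\widehat B_{l-1}.$$

Both have norm $\lesssim\delta$ by Lemma 5.1, as does an unpaired $D_0$.

Each such group contains one or two error factors, so there are between $10$ and $20$ groups. The remaining factors form at most $21$ consecutive products of estimated operators, each of norm $\lesssim1$ by Lemma 5.2. Every term of the second sum therefore has norm $\lesssim\delta^{10}$. There are at most $H^{20}$ terms, which proves the first bound in (B.3).

Finally, each vector in $\Psi_h$ is a product of fewer than $20$ elementary factors, each of norm one, and at most $20$ consecutive products of estimated operators. There are $\lesssim1$ such vectors. The indicator in (3.1) multiplies the norm by at most $O^m$. This proves the second bound. □

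### B.4. Regression

*Proof of Lemma 5.4.* Write $p=p_t$, $\nu=\nu_{\widehat W}$ and $\nu_*=\nu_{W_*}$. Define the residuals

$$\Delta=\nu p-\widehat W\phi,\qquad \Delta_*=\nu_*p-W_*\phi .$$

We always have $|\nu|,|\nu_*|\le1$ and $\|\Delta\|_1,\|\Delta_*\|_1\le2$. Recall that $\delta^{10}=\theta^5$.

*Step 1: the objective is small at $W_*$.* Put

$$\xi=RW_*\Phi_t/P-p,\qquad\lambda=P/(R\|\Phi_t\|_1).$$

By (5.1), $\mathbb E\|\xi\|_1\lesssim\theta^5$ and $\mathbb E[1/\lambda]\lesssim1$.

If $\|\xi\|_1\le1/2$, then $\Phi_t\ne0$ and $W_*\phi=\lambda(p+\xi)$. In that case $\nu_*\ge\lambda/2$, so $\lambda\le2$ and

$$\|\Delta_*\|_1=\lambda\|(\mathbf 1^\top\xi)p-\xi\|_1\le4\|\xi\|_1 .$$

If $\|\xi\|_1>1/2$, the bound $\|\Delta_*\|_1\le4\|\xi\|_1$ holds trivially. Taking expectations and applying Markov's inequality gives

$$\mathbb E\|\Delta_*\|_1\lesssim\theta^5,\qquad\mathbb P(\nu_*<0)\lesssim\theta^5,\qquad\mathbb P(\nu_*<2\theta)\lesssim\theta. \tag{B.5}$$

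In particular, $\mathbb E(2\theta-\nu_*)_+\lesssim\theta^2$.

Whatever the behavior policy, $\mathbb E[e_{o_t}\mid\tau_{t-1}]=p$. Hence the objective (3.2) at $W_*$ is $\lesssim\theta^5$. Optimality and concentration give

$$\|\mathbb E[\Delta\otimes\phi\otimes\phi]\|_\infty\lesssim\theta^5,\qquad\mathbb P(\nu<\theta)\le\frac{\mathbb E(2\theta-\nu)_+}{\theta}\lesssim\theta. \tag{B.6}$$

*Step 2: quadratic moments control the residual.* Consider

$$\psi=\nu\,W_*\phi-\nu_*\widehat W\phi=\nu_*\Delta-\nu\Delta_* .$$

The first expression shows that each coordinate of $\psi$ is a quadratic form in $\phi$ with coefficients bounded by $2$. So (B.6) gives $|\mathbb E\langle\psi,\Delta\rangle|\lesssim\theta^5$. The second expression and (B.5) then give

$$\mathbb E\big[\nu_*\|\Delta\|_2^2\big]\lesssim\theta^5 .$$

The event $\nu_*<0$ contributes $\lesssim\theta^5$ in absolute value. Therefore $\mathbb E[\|\Delta\|_2^2\mathbf 1\{\nu_*\ge\theta\}]\lesssim\theta^4$, and by Cauchy–Schwarz,

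$$\mathbb E\big[\|\Delta\|_1\mathbf 1\{\nu_*\ge\theta\}\big]\lesssim\theta^2 .$$

*Step 3: normalization.* When $\nu\ge\theta$, inequality (1.1) with $c=\nu$ gives $\|\widehat p_t-p\|_1\le2\|\Delta\|_1/\theta$. The error is always at most $2$. Consequently,

$$\mathbb E\|\widehat p_t-p\|_1\le\frac2\theta\,\mathbb E\big[\|\Delta\|_1\mathbf 1\{\nu_*\ge\theta\}\big]+2\,\mathbb P(\nu_*<\theta)+2\,\mathbb P(\nu<\theta)\lesssim\theta=\delta^2 .$$

This proves the lemma. □
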